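# The Smallest Expected Supremum of a Random Sum of Orthonormal Shifted Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the expected supremum of a sum of $n$ shifts of a kernel, with random signs, depends on the kernel. The kernels considered are real, have the bandwidth of the sinc kernel, have orthonormal integer shifts, and have energy $O(1/\log R)$ outside $[-R,R]$. The sinc kernel gives $\frac2\pi\log\log n+O(1)$, and it is not optimal: the smallest leading constant in this class is $4/\pi^2$. An explicit kernel attains this constant with an error $O((\log\log n)^{1/3})$, and no kernel in the class attains it with an error $o((\log\log n)^{1/3})$. If $r$ kernels share the band at the same total rate, the smallest leading constant is $4/(\pi^2\sqrt r)$.

**AMS Classification Numbers:** 60G70, 42A61, 30H10, 94A12

## 1 Introduction

Shifts of $\operatorname{sinc}t=\frac{\sin\pi t}{\pi t}$ are the standard way to send one symbol per unit time through the band $[-\pi,\pi]$. They are not the only way. Changing the phase of the Fourier transform of the kernel preserves the bandwidth, the power spectrum and the orthonormality of the shifts. It does affect the peak of the signal. For a kernel $\phi$ and independent symmetric signs $\epsilon_k$, this peak is
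$$\mathcal S_n(\phi)=\sup_{t\in\mathbb R}\Big|\sum_{k=1}^n\epsilon_k\,\phi(t-k)\Big|.\tag{1}$$

Boche, Farrell, Ledoux and Wiese [2] proved that $\mathbb E\,\mathcal S_n(\operatorname{sinc})$ is of order $\log\log n$. We ask which phase makes the expected peak smallest. Under a weak decay condition on the kernel, we find that *the order $\log\log n$ cannot be improved, but the constant can be lowered from $2/\pi$ to $4/\pi^2$ and no further*. We also find that the best error term for a fixed kernel has order $(\log\log n)^{1/3}$.

## 2 Problem Formulation and Main Result

The theorem of [2] keeps the sinc kernel fixed and varies the coefficients. It gives the order $\sqrt{\log n}$ for Gaussian coefficients and $\log\log n$ for bounded, symmetric, nondegenerate ones, with unspecified constants. Its lower bound in the bounded case relies on the explicit form of the kernel.

Varying the kernel is known in communications as pulse shaping. Filters with a low peak-to-average power ratio are designed, for example, in [3, 6, 10], where the gain is traded against excess bandwidth or intersymbol interference. Here neither is allowed. We know of no earlier determination of the optimum under this constraint.

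Write $\hat f(\omega)=\int f(t)e^{-i\omega t}dt$. A *kernel* is a real continuous $\phi\in L^2(\mathbb R)$ with $\hat\phi=0$ outside $[-\pi,\pi]$. We call an $r$-tuple of kernels $(\phi_1,\dots,\phi_r)$ *admissible* if the functions
$$\psi_{rk+j}(t)=\phi_j(t-rk),\qquad k\in\mathbb Z,\quad 1\le j\le r,$$
are orthonormal and, for each $j$,
$$\int_{|t|>R}\phi_j(t)^2dt=O\Big(\frac1{\log R}\Big)\qquad(R\to\infty).\tag{2}$$
We put $\mathcal S_n=\sup_t|\sum_{k=1}^n\epsilon_k\psi_k(t)|$, which agrees with (1) when $r=1$. In that case orthonormality means that $|\hat\phi|=1$ almost everywhere on $[-\pi,\pi]$. Condition (2) holds whenever $\phi_j(t)=O(|t|^{-\alpha})$ for some $\alpha>\frac12$. It keeps a block of $n$ symbols from being dispersed over a much longer time.

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,\frac14]$ and to $0$ on $[\frac12,\infty)$, and define
$$\phi_*(t)=\frac1\pi\int_0^\pi\cos\Big((\pi-\omega)t-\chi(\omega)\,|\log\omega|^{2/3}\Big)d\omega.\tag{3}$$
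Without the second term in the cosine, this is the sinc kernel.

**Theorem 2.1.** *Let $r=1$.*

*(a) $\mathbb E\,\mathcal S_n(\operatorname{sinc})=\frac2\pi\log\log n+O(1)$.*

*(b) The kernel $\phi_*$ is admissible, and*
$$\mathbb E\,\mathcal S_n(\phi_*)\le\frac4{\pi^2}\log\log n+O\big((\log\log n)^{1/3}\big).$$

*(c) For every admissible kernel $\phi$ there is a constant $C_\phi$ such that, for all large $n$,*
$$\mathbb E\,\mathcal S_n(\phi)\ge\frac4{\pi^2}\log\log n-C_\phi.$$

*(d) There is an absolute constant $c>0$ such that every admissible kernel $\phi$ satisfies, for infinitely many $n$,*
$$\mathbb E\,\mathcal S_n(\phi)\ge\frac4{\pi^2}\log\log n+c\,(\log\log n)^{1/3}.$$

**Theorem 2.2.** *Fix $r\ge1$. Every admissible $r$-tuple satisfies*
$$\liminf_{n\to\infty}\frac{\mathbb E\,\mathcal S_n}{\log\log n}\ge\frac4{\pi^2\sqrt r},$$
*and there is an admissible $r$-tuple for which the quotient converges to this value.*

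The numbers $2/\pi$ and $4/\pi^2$ also occur in the classical Lebesgue constants of trigonometric interpolation and of Fourier partial sums. The following heuristic explains their role here. Among $n$ random signs every pattern of length about $\log n$ appears, so the peak should be close to $\sup_{0\le t\le 1}\sum_{|k|\le\log n}|\phi(t+k)|$. Suppose that $\hat\phi$ has a slowly varying phase $\theta(s)$ at distance $e^{-s}$ from the band edge. Then
$$|\phi(t+k)|\approx\frac{|\sin(\pi t-\theta(\log|k|))|}{\pi|k|}.$$
If $\theta$ is constant, one value of $t$ makes all the sines equal to $1$. If $\theta$ keeps turning, they average to $2/\pi$ for every $t$. Over $\ell=\log\log n$ scales, turning at speed $\theta'$ enlarges the sum by an amount of order $\ell\theta'^2$, while an unfinished turn contributes about $1/\theta'$. These balance at $\ell^{1/3}$. The main task is to prove that an irregular phase cannot do better.

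## 3 Proof of Main Result

The central step is a deterministic statement about functions with one-sided spectrum, and we begin with it. A second proposition links the expected supremum to the samples of the kernel, and a third evaluates those samples for kernels like $\phi_*$. The theorems are then assembled from these three.

Several tools are borrowed. The functional $K$ below is the one with which Montgomery-Smith [9] described Rademacher tails. Searching many disjoint blocks for a favorable pattern is the Erdős–Rényi argument used in [2]. Truncation by an outer function is a standard device, surveyed in [8]. Passing from near-equality in a convolution inequality to an approximate functional equation is a strategy used by Christ [4], and Lemma 3.3 adapts the Fourier analysis of the linearity test [1]. The construction for $r>1$ uses the overlapping windows of Coifman and Meyer [5].

The letter $C$ denotes absolute constants. Constants in $O(\cdot)$ may depend on the kernels, except in the proof of Proposition 3.1, where they are absolute. For $p>0$ let
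$$h_p(x)=\min_{y\in\mathbb R}\Big(|x-y|+\frac p2y^2\Big)=\begin{cases}px^2/2,&|x|\le1/p,\\ |x|-1/(2p),&|x|>1/p.\end{cases}$$
This function is even and convex in $x$ and nondecreasing in $p$. For $x\ge0$ its derivative is $\min(1,px)$. For $f\in L^2(\mathbb R)$ and $\ell\in\mathbb R$ set $N_f(\ell)=\int h_{e^\ell}(|f|)$. Then
$$N_f'(\ell)=\frac12\int\min(e^{-\ell},e^\ell|f|^2),\qquad N_f'(\ell-s)\ge e^{-s}N_f'(\ell)\quad(s\ge0).\tag{4}$$
For complex-valued $f$ and real $t$ write $f_t=2\operatorname{Re}(e^{-i\pi t}f)$. Since $\int_0^1|f_t|\,dt=\frac4\pi|f|$, convexity gives
$$\int_0^1N_{f_t}(\ell)\,dt\ge\frac4\pi N_f(\ell).\tag{5}$$
Finally, $H^1$ and $H^2$ consist of the functions in $L^1(\mathbb R)$ and $L^2(\mathbb R)$ whose Fourier transforms vanish on the negative half-line. The standard facts that we use about them are in [7].

**Proposition 3.1.** *Let $g\in L^2(\mathbb R)$, with $\hat g$ supported in $[0,1]$.*

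*(i) If $|\hat g|\le M$, then for every real $\ell$*
$$\pi N_g(\ell)\ge\int_{e^{-\ell}}^\infty|\hat g(\omega)|\frac{d\omega}\omega-C(1+M).$$

*(ii) Suppose that $|\hat g(\omega)|=1-\omega$ on $[0,1]$, and that $L,D\ge1$ satisfy*
$$N_{g_t}(\ell)\le\frac4{\pi^2}\ell+D\qquad\text{for all }0\le t\le1,\ 0\le\ell\le L.$$
*Then $L\le CD^3$.*

**Proof.** We first write Hardy's inequality with its remainder. Every $G\in H^1$ factors as $G=uv$, with $u,v\in H^2$ and $\|u\|_2^2=\|v\|_2^2=\|G\|_1$. Let $d\nu=d\omega/\omega$ on $(0,\infty)$, and put
$$a(\xi)=\sqrt{\xi/2}\,\hat u(\xi),\qquad b(\xi)=\sqrt{\xi/2}\,\hat v(\xi).$$
Their norms in $L^2(\nu)$ satisfy $\|a\|_\nu^2=\|b\|_\nu^2=\pi\|G\|_1$. With $a^x(\omega)=a(x\omega)$ and $b^x(\omega)=b((1-x)\omega)$, the convolution formula reads
$$\hat G=\int_0^1a^xb^x\,d\beta(x),\qquad d\beta=\frac{dx}{\pi\sqrt{x(1-x)}}.$$
Write $a=|a|A$, $b=|b|B$ and $\hat G=|\hat G|\Phi$ with $A,B,\Phi$ unimodular. Since $\beta$ is a probability measure and $\nu$ is dilation invariant, expanding the squares gives
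$$2\pi\|G\|_1-2\int|\hat G|\,d\nu=\iint\Big[(|a^x|-|b^x|)^2+|a^xb^x|\,|A^xB^x-\Phi|^2\Big]d\beta\,d\nu.\tag{6}$$
In particular $\int|\hat G|\,d\nu\le\pi\|G\|_1$.

Let $N=N_g$ and $V(\ell)=\int_0^\infty e^{-s/2}N'(\ell-s)\,ds$. For each $\ell$, Lemma 3.2 below supplies $G\in H^1$ with
$$|g-G|=\min(|g|,e^{-\ell}),\qquad e^\ell\|g-G\|_2^2\le3V(\ell),\qquad\|G\|_1\le N(\ell)+CV(\ell).\tag{7}$$

To prove (i), denote the integral in its statement by $I(\ell)$. Hardy's inequality, Cauchy–Schwarz and (7) give
$$I(\ell)\le\pi\|G\|_1+e^{\ell/2}\|\hat g-\hat G\|_2\le\pi N(\ell)+C_0V(\ell)+C_0$$
with $C_0$ absolute. Replace $\ell$ by $\ell-s$ and integrate against $\delta e^{-\delta s}ds$ on $(0,\infty)$, where $0<\delta\le\frac14$. The left side becomes at least $I(\ell)-M/\delta$. With $U=\int_0^\infty e^{-\delta s}N'(\ell-s)\,ds$, Fubini's theorem gives
$$\int_0^\infty\delta e^{-\delta s}N(\ell-s)\,ds=N(\ell)-U,\qquad\int_0^\infty\delta e^{-\delta s}V(\ell-s)\,ds\le4\delta U.$$
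Choosing $\delta$ so that $4\delta C_0\le\pi$ proves (i).

We turn to (ii). Assume first that $L=mW$ with $m,W$ positive integers, and set
$$\lambda=\Big(\frac{W^2D}L+\frac1W\Big)^{1/2}.$$
We will show that
$$1\le C_1(\lambda+D/W)\tag{8}$$
for an absolute $C_1\ge1$. This implies (ii). Indeed, take $W=\lceil16C_1^2D\rceil$. If $L<W$ we are done. Otherwise (8), applied with $W\lfloor L/W\rfloor$ in place of $L$, gives $L\le CW^2D$.

In proving (8) we may assume that $\lambda\le1$. Note that $D$, $m$ and $\sqrt{DL}$ are all at most $\lambda^2L$.

*Step 1: near-equality in Hardy's inequality.* By (i), $N(\ell)\ge\ell/\pi-C$ for all real $\ell$. Together with (5) and the hypothesis, this gives, for $0\le\ell\le L$,
$$N(\ell)\le\frac\ell\pi+D,\qquad\int_0^1\Big|N_{g_t}(\ell)-\frac4{\pi^2}\ell\Big|dt\le CD.\tag{9}$$
Hence $V(L)=\frac12\int_0^\infty e^{-s/2}(N(L)-N(L-s))\,ds\le CD$. From now on $G$ is the function in (7) for $\ell=L$, and $J=(e^{-L},1]$. We have
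$$\pi\|G\|_1\le L+CD,\qquad e^L\|g-G\|_2^2\le CD,\qquad\int_J\big||\hat G|-1\big|\,d\nu\le CD,\tag{10}$$
where the third bound follows from the second by Cauchy–Schwarz. Thus both sides of (6) are at most $CD$.

*Step 2: the moduli of $a$ and $b$.* The Mellin transform $f\mapsto\int f(\omega)\omega^{-is}d\nu$ turns dilation by $x$ into multiplication by $x^{is}$. Since $\int(\frac x{1-x})^{is}d\beta=1/\cosh\pi s$, for complex $z,z'$ we have
$$\int|x^{is}z-(1-x)^{is}z'|^2d\beta\ge\Big(1-\frac1{\cosh\pi s}\Big)(|z|^2+|z'|^2).$$
Also $\int|x^{is}-1|^2d\beta\le C\min(1,s^2)\le C(1-1/\cosh\pi s)$. Plancherel's theorem, applied to $|a|$ and $|b|$, therefore yields
$$\iint(|a^x|-|a|)^2d\beta\,d\nu\le C\iint(|a^x|-|b^x|)^2d\beta\,d\nu\le CD.$$
Define $q\ge0$ by $q^2=\int[(|a^x|-|a|)^2+(|b^x|-|a|)^2]\,d\beta$. Then $\|q\|_\nu^2\le CD$, and Cauchy–Schwarz in the convolution formula gives $|\hat G|^{1/2}\le|a|+q$. Using (10) and $(\sqrt y-1)^2\le|y-1|$, we obtain
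$$\int_J(1-|a|)_+^2\,d\nu\le CD.\tag{11}$$
Consequently
$$\big\||a|-1_J\big\|_\nu^2=\|a\|_\nu^2-L+2\int_J(1-|a|)\,d\nu\le CD+C\sqrt{DL}\le C\lambda^2L.\tag{12}$$
By symmetry, (11) and (12) also hold for $b$.

*Step 3: the phases of $a$ and $b$.* By (11), for fixed $x$ the set of $\omega\in J$ with $|a^x(\omega)|<\frac12$ has $\nu$-measure at most $CD+\log\frac1x$. The same holds for $b^x$ with $1-x$ in place of $x$. Outside these sets we use (6) and $dx\le\frac\pi2d\beta$. This gives
$$\int_0^1\!\!\int_J|A^xB^x-\Phi|^2d\nu\,dx\le CD.$$
In the variables $\xi=x\omega$ and $\eta=(1-x)\omega$, the measure $d\nu\,dx$ is $d\xi\,d\eta/\omega^2$. For integers $0\le j<L$ let
$$d_j=e^{2j}\iint_{[0,2e^{-j}]^2}|A(\xi)B(\eta)-\Phi(\xi+\eta)|^2d\xi\,d\eta.$$
In $\sum_jd_j$ a point $(\xi,\eta)$ has weight at most $C\min(e^{2L},\omega^{-2})$, and weight zero if $\omega>4$. The points with $\omega\notin J$ thus contribute $O(1)$, and $\sum_jd_j\le CD$.

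Lemma 3.3 below, rescaled, gives real $\tau_j$ and unimodular $z_j,z_j'$ with
$$e^j\int_0^{e^{-j}}\Big(|A-z_je^{-i\tau_j\xi}|^2+|B-z_j'e^{-i\tau_j\xi}|^2\Big)d\xi\le Cd_j.\tag{13}$$
For $|z|=1$ and real $\tau$, the integral $\int_0^1|z-e^{i\tau\xi}|^2d\xi$ is at least $2-2|\frac{\sin(\tau/2)}{\tau/2}|$. Up to a constant it therefore dominates $\min(1,\tau^2)$ and, by the triangle inequality, also $|z-1|^2$. Comparing (13) for $j$ and $j+1$ on $[0,e^{-j-1}]$, we find
$$|z_j-z_{j+1}|+|z_j'-z_{j+1}'|+\min(1,e^{-j}|\tau_j-\tau_{j+1}|)\le C\big(\sqrt{d_j}+\sqrt{d_{j+1}}\big).\tag{14}$$

We now group the scales into $m$ blocks. Put $y_k=e^{kW}$, and for $0\le k<m$ let
$$J_k=(1/y_{k+1},1/y_k],\qquad\delta_k=\sum_{kW\le j<(k+1)W}\sqrt{d_j}.$$
Let $\zeta_k,\zeta_k',T_k$ be the values of $z_j,z_j',\tau_j$ at $j=kW$. We claim that
$$\int_{J_k}|A-\zeta_ke^{-iT_k\xi}|^2d\nu\le CW\delta_k^2.$$
This is trivial if $\delta_k$ exceeds a small absolute constant. Otherwise the minima in (14) are less than $1$ within the block. Summing (14) then gives $|z_j-\zeta_k|+e^{-j}|\tau_j-T_k|\le C\delta_k$ for each $j$ in the block. By (13), each of the $W$ intervals $(e^{-j-1},e^{-j}]$ contributes at most $C\delta_k^2$, which proves the claim.

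Since $\sum_k\delta_k^2\le CWD$, the claim and (12) give
$$\Big\|a-\sum_k\zeta_ke^{-iT_k\xi}1_{J_k}\Big\|_\nu^2\le C\lambda^2L.\tag{15}$$
The same bound holds for $b$, with $\zeta_k'$ in place of $\zeta_k$ and the same $T_k$.

*Step 4: the shape of $G$.* Let
$$\rho_y(x)=\frac1{2\pi}\int_0^{1/y}\sqrt{2/\xi}\;e^{ix\xi}d\xi,\qquad\sigma(x)=\frac{e^{i\pi\operatorname{sgn}(x)/4}}{\sqrt{2\pi|x|}}.$$
By (15), $u$ is within $C\lambda\sqrt L$ of $\sum_k\zeta_k(\rho_{y_k}-\rho_{y_{k+1}})(x-T_k)$ in $L^2$. The Fresnel integral and one integration by parts give
$$|\rho_y(x)-\sigma(x)1_{|x|>y}|\le Cy^{-1/2}(1+|x|/y)^{-1}.$$

Let $E_k$ be the set $\{y_k<|x-T_k|\le y_{k+1}\}$ with $E_0\cup\dots\cup E_{k-1}$ removed. The sets $E_k$ are disjoint, and the removed union has measure at most $2y_k$. Collecting errors of the same scale, we can write
$$\sum_k\zeta_k(\rho_{y_k}-\rho_{y_{k+1}})(x-T_k)=\sum_k\zeta_k\sigma(x-T_k)1_{E_k}(x)+\sum_{k=0}^mR_k(x),$$
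where $\|R_k\|_{3/2}\le Cy_k^{1/6}$ and $\|R_k\|_3\le Cy_k^{-1/6}$. Hölder's inequality gives $|\langle R_k,R_{k'}\rangle|\le Ce^{-|k-k'|W/6}$. Hence $\|\sum_kR_k\|_2^2\le Cm\le C\lambda^2L$.

The same approximation holds for $v$, with the same sets $E_k$. Multiply the two approximations and use $\sigma(x)^2=i/(2\pi x)$ and $\|u\|_2=\|v\|_2\le C\sqrt L$. For suitable real $\theta_k$ this gives
$$\|G-G^*\|_1\le C\lambda L,\qquad G^*(x)=\sum_k\frac{e^{i\theta_k}}{2\pi(x-T_k)}1_{E_k}(x).\tag{16}$$

*Step 5: each block favors some values of $t$.* Let $\Delta_k=h_{y_{k+1}}-h_{y_k}$ and $P=e^L$. The functions $h_1$ and $\Delta_k$ are nondecreasing in $|x|$ and sum to $h_P$. Therefore
$$\sum_k|\Delta_k(x)-\Delta_k(x')|\le|h_P(x)-h_P(x')|.$$
The right side is at most $|x-x'|$, and also at most $\min(1,P|x|)|x-x'|+\frac P2|x-x'|^2$. We use the first bound for the pair $G_t,G_t^*$. For the pair $g_t,G_t$ we use the second, which is at most $6P|g-G|^2$ by the identity in (7). From (10) and (16) we get, for every $t$,
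$$\sum_k\Big|N_{g_t}((k+1)W)-N_{g_t}(kW)-\int\Delta_k(G_t^*)\Big|\le C\lambda L.\tag{17}$$

The definition of $h_p$ gives
$$0\le\Delta_k(x)\le\min\Big(\frac1{2y_k},\frac{y_{k+1}x^2}2\Big),\qquad\big|\Delta_k(x)-|x|\big|\le\frac1{2y_{k+1}}+\frac{y_kx^2}2.$$
By the first bound, the sets $E_{k'}$ with $k'\ne k$ contribute $O(1)$ in total to $\int\Delta_k(G_t^*)$. On $E_k$ we have $G_t^*=\cos(\pi t-\theta_k)/(\pi(x-T_k))$, and $\int_{E_k}dx/|x-T_k|=2W+O(1)$. The second bound now gives
$$\int\Delta_k(G_t^*)=\frac{2W}\pi|\cos(\pi t-\theta_k)|+O(1).$$
On the other hand, by (9), each increment of $N_{g_t}$ in (17) is within $CD$ of the constant $4W/\pi^2$ in $L^1([0,1],dt)$. Integrating (17) in $t$, we conclude that
$$\frac{2mW}\pi\int_0^1\Big||\cos\pi t|-\frac2\pi\Big|dt\le C\lambda L+CmD.$$
Division by $L=mW$ gives (8). ∎

**Lemma 3.2.** *For $g\in H^2$ and $\ell\in\mathbb R$ there is a $G\in H^1$ satisfying (7).*

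**Proof.** Let $p=e^\ell$ and $f=\log^+(p|g|)$, and let $\tilde f$ be the Hilbert transform of $f$. The function $F=\exp(-f-i\tilde f)$ extends to a bounded analytic function in the upper half-plane. Hence $G=g(1-F)$ lies in $H^2$, and $|g-G|=\min(|g|,1/p)$. By (4), $p\|g-G\|_2^2=2N'(\ell)\le3V(\ell)$.

Again by (4), the set $\{f>s\}$ has measure at most $2pe^{-s}N'(\ell-s)$ for $s\ge0$. Since $|1-e^{-z}|\le|z|$ when $\operatorname{Re}z\ge0$,
$$\|1-F\|_2^2\le2\|f\|_2^2\le8p\int_0^\infty se^{-s}N'(\ell-s)\,ds\le8pV(\ell).$$
By Cauchy–Schwarz, the integral of $|G|$ over $\{|g|\le1/p\}$ is at most $CV(\ell)$. The complementary set has measure at most $2pN'(\ell)$, and there $|G|\le|g|+1/p=h_p(|g|)+3/(2p)$. Adding the two parts gives the bound on $\|G\|_1$. ∎

**Lemma 3.3.** *Let $A,B,\Phi$ be measurable unimodular functions, and let*
$$d=\iint_{[0,2]^2}|A(\xi)B(\eta)-\Phi(\xi+\eta)|^2d\xi\,d\eta.$$
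*Then there are a real $\tau$ and unimodular numbers $z,z'$ such that*
$$\int_0^1\big(|A-ze^{-i\tau\xi}|^2+|B-z'e^{-i\tau\xi}|^2\big)d\xi\le Cd.$$

**Proof.** In $L^2([0,1]^2)$, both $A(\xi+1)B(\eta)$ and $A(\xi)B(\eta+1)$ are within $\sqrt d$ of $\Phi(\xi+\eta+1)$. So the quotients $A(\xi+1)/A(\xi)$ and $B(\eta+1)/B(\eta)$ are within $2\sqrt d$ of each other. Fixing a suitable $\eta$, we see that both are within $4\sqrt d$ of one constant $e^{i\tau_0}$ in $L^2[0,1]$. After multiplying $A$, $B$ and $\Phi$ by the function $\xi\mapsto e^{-i\tau_0\xi}$, we may assume that $\tau_0=0$.

Let $A_0,B_0$ be the $1$-periodic extensions of $A,B$ from $[0,1)$, with Fourier coefficients $\alpha_k,\alpha_k'$. Replacing $A,B$ by $A_0,B_0$ increases $d$ to at most $Cd$. Restricting the integral to $\xi\in[0,1]$ and $\xi+\eta\in[1,2]$, we get
$$1-Cd\le\operatorname{Re}\int_1^2\overline{\Phi(\omega)}\int_0^1A_0(\xi)B_0(\omega-\xi)\,d\xi\,d\omega\le\Big(\sum_k|\alpha_k\alpha_k'|^2\Big)^{1/2}.$$
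Since $\sum_k|\alpha_k\alpha_k'|\le1$ and $|\alpha_k|,|\alpha_k'|\le1$, some $k$ has $|\alpha_k|,|\alpha_k'|\ge1-Cd$. Finally,
$$\min_{|z|=1}\int_0^1|A-ze^{2\pi ik\xi}|^2d\xi=2-2|\alpha_k|,$$
and likewise for $B$. ∎

We next connect $h_p$ with the random signal. For a real sequence $\mathbf c\in\ell^2$ and $\mu>0$ let
$$K(\mathbf c,\mu)=\inf_{p>0}\Big(\sum_kh_p(c_k)+\frac\mu p\Big)=\inf_{\mathbf c=\mathbf c'+\mathbf c''}\Big(\|\mathbf c'\|_1+\sqrt{2\mu}\,\|\mathbf c''\|_2\Big).$$
The second expression follows from the definition of $h_p$ as a minimum, and it shows that $K(\cdot,\mu)$ is subadditive. For an admissible tuple set
$$\mathbf c(t)=(\psi_k(t))_{k\in\mathbb Z},\qquad\kappa(p)=\sup_t\sum_{k\in\mathbb Z}h_p(\psi_k(t)),\qquad\mu_n=\tfrac1{24}\log n.$$

**Proposition 3.4.** *For every admissible $r$-tuple, as $n\to\infty$,*
$$\sup_tK(\mathbf c(t),\mu_n)-O(1)\le\mathbb E\,\mathcal S_n\le\kappa(\log n)+O(1).$$

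**Proof.** Let $X=\sum_{k=1}^n\epsilon_k\psi_k$ and $p=\log n$. From $\log\cosh(px)\le ph_p(x)\le p^2x^2/2$ and $e^y-1\le ye^y$ we get
$$\mathbb E\cosh(pX(t))-1\le\frac{p^2}2e^{p\kappa(p)}\sum_{k=1}^n\psi_k(t)^2.$$
Since $X$ is bandlimited and $\|X\|_2=\sqrt n$, we have $|X'|\le\pi\sqrt n$. So $|X|\ge\mathcal S_n-1$ on an interval of length $2/(\pi\sqrt n)$. Integrating the last display over $\mathbb R$ now gives
$$\mathbb E\,e^{p(\mathcal S_n-1)}\le Cn^{3/2}p^2e^{p\kappa(p)}.$$
Jensen's inequality yields the upper bound.

For the lower bound we may take $t\in[0,r]$, because $\mathbf c(t+r)$ is a shift of $\mathbf c(t)$. Let $R=r\lfloor\sqrt n\rfloor$, let $\mathbf c^R$ be the restriction of $\mathbf c(t)$ to $|k|\le R$, and put $\delta=\|\mathbf c(t)-\mathbf c^R\|_2$. Take a Schwartz function $\zeta$ with $\hat\zeta=1$ on $[-\pi,\pi]$. Then $\phi_j=\phi_j*\zeta$, so $\phi_j^2\le\|\zeta\|_1\,(\phi_j^2*|\zeta|)$. Summing over the sample points and using (2), we obtain, uniformly in $t$,
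$$\delta^2=O\Big(\sum_j\int_{|y|>R/2}\phi_j^2+\frac1R\Big)=O\Big(\frac1{\log n}\Big).$$
In particular $K(\mathbf c(t),\mu_n)\le K(\mathbf c^R,\mu_n)+O(1)$.

For $1\le l\le n/(4R)$ write
$$X(t+3Rl)=Y_l+Z_l,\qquad Y_l=\sum_{|k|\le R}\epsilon_{k+3Rl}\,\psi_k(t).$$
Each $Z_l$ is a Rademacher sum of variance at most $\delta^2$. Hence $\mathbb E\max_l|Z_l|\le\delta\sqrt{2\log(2n)}=O(1)$.

The $Y_l$ are independent. By Lemma 3.5 below, each is at least $K(\mathbf c^R,\mu_n)$ with probability at least $\frac12n^{-1/4}$. Their number is of order $\sqrt n$, so one of them reaches this level with probability $1-O(1/n)$. Bessel's inequality gives $\|\mathbf c(t)\|_2\le1$, so the level is at most $\sqrt{2\mu_n}$. Thus $\mathbb E\max_l|Y_l|\ge K(\mathbf c^R,\mu_n)-o(1)$, and the lower bound follows. ∎

**Lemma 3.5.** *If $\mathbf c$ is real and finitely supported and $\mu\ge4$, then $Y=\sum_k\epsilon_kc_k$ satisfies $\mathbb P(Y\ge K(\mathbf c,\mu))\ge\frac12e^{-6\mu}$.*

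**Proof.** We use Cramér's change of measure. Let $\Lambda(q)=\sum_k\log\cosh(qc_k)$, and let $m$ be the number of nonzero $c_k$. If $m\log2\le4\mu$, then $Y=\|\mathbf c\|_1\ge K(\mathbf c,\mu)$ with probability $2^{-m}\ge e^{-4\mu}$.

Otherwise the function
$$q\Lambda'(q)-\Lambda(q)=\sum_k\int_0^{q|c_k|}\frac{y\,dy}{\cosh^2y},$$
which increases from $0$ to $m\log2$, equals $4\mu$ for some $q>0$. Under the probability measure with density $e^{qY-\Lambda(q)}$, the variable $qY-\Lambda(q)$ has mean $4\mu$ and variance $\sum_k(qc_k)^2/\cosh^2(qc_k)\le8\mu$. By Chebyshev's inequality, the event
$$2\mu\le qY-\Lambda(q)\le6\mu$$
has probability at least $\frac12$ under this measure. It therefore has probability at least $\frac12e^{-6\mu}$ under $\mathbb P$.

We have $\log\cosh2x\ge2h_1(x)$. For $|x|\ge1$ this follows from $\cosh2x\ge e^{2|x|}/2$. It extends to $|x|\le1$ because $x^{-2}\log\cosh2x$ decreases in $|x|$. On the event above we thus get
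$$Y\ge\frac{\Lambda(q)+2\mu}q\ge\sum_kh_{q/2}(c_k)+\frac{\mu}{q/2}\ge K(\mathbf c,\mu).\qquad∎$$

**Proposition 3.6.** *Let $\phi$ be a kernel with $\hat\phi$ smooth on $(-\pi,\pi)$. Suppose that $\hat\phi(\omega-\pi)=M\exp(i|\log\omega|^{2/3})$ for all small $\omega>0$, where $M>0$. Then $\phi(t)=O(1/|t|)$. Moreover, for each fixed positive integer $r$, as $p\to\infty$ and uniformly in $t\in[0,r]$,*
$$\sum_{|k|\le p}|\phi(t+rk)|=\frac{4M}{\pi^2r}\log p+O\big((\log p)^{1/3}\big).$$

**Proof.** Let $\theta(s)=|s|^{2/3}$ and $\Psi(\omega)=\chi(\omega)e^{i\theta(\log\omega)}$ for $\omega>0$. Up to a Schwartz function,
$$\phi(t)=\frac M\pi\operatorname{Re}\big(e^{-i\pi t}I(t)\big),\qquad I(t)=\int_0^\infty\Psi(\omega)e^{it\omega}d\omega.$$
Let $t=\pm e^s$ with $s$ large, so that $|t|I(t)=\int_0^\infty\Psi(xe^{-s})e^{\pm ix}dx$. Define $F$ by
$$\Psi(xe^{-s})=e^{i\theta(s)}\big(1-i\theta'(s)\log x+F(\log x)\big).$$
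Then $F(0)=F'(0)=0$. Also $F''(v)=O(s^{-2/3})$ for $v\le s/2$, and $F''=O(1)$ everywhere.

Replace $e^{\pm ix}$ by $e^{-zx}$ with $\operatorname{Re}z>0$, and let $z\to\mp i$. The term $F$ contributes $O(s^{-2/3})$ on $(0,1)$. On $(1,\infty)$, two integrations by parts bound its contribution by
$$C\int_0^\infty(|F'(v)|+|F''(v)|)e^{-v}dv=O(s^{-2/3}).$$
For the other terms we use $\int_0^\infty e^{-zx}\log x\,dx=-(\gamma+\log z)/z$, where $\gamma$ is Euler's constant. The result is
$$I(t)=\frac{ie^{i\theta(s)}}t\Big(1+i\gamma\theta'(s)\pm\frac\pi2\theta'(s)+O(s^{-2/3})\Big).$$
Therefore
$$\phi(t)=\frac M{\pi t}\Big(1\pm\frac\pi2\theta'(s)\Big)\sin\big(\pi t-\theta(s+\gamma)\big)+O\Big(\frac1{|t|s^{2/3}}\Big).$$

Now take $t\in[0,r]$. The terms $\pm\frac\pi2\theta'$ cancel when $k$ is paired with $-k$, so for large $k$
$$|\phi(t+rk)|+|\phi(t-rk)|=\frac{2M}{\pi rk}\big|\sin\big(\pi t-\theta(\gamma+\log rk)\big)\big|+O\Big(\frac1{k(\log k)^{2/3}}\Big).$$
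With $\ell=\log p$, the sum in the statement is thus
$$\frac{2M}{\pi r}\int_1^\ell|\sin(\pi t-s^{2/3})|\,ds+O(\ell^{1/3}).$$
Finally, $|\sin y|-2/\pi$ has a bounded primitive, so integration by parts gives
$$\int_1^\ell\Big(|\sin(\pi t-s^{2/3})|-\frac2\pi\Big)ds=\frac32\int_1^{\ell^{2/3}}\Big(|\sin(\pi t-y)|-\frac2\pi\Big)\sqrt y\,dy=O(\ell^{1/3}).\qquad∎$$

**Proof of Theorem 2.1.** We take the upper bounds first. If all kernels of an admissible tuple are $O(1/|t|)$, then $h_p(x)\le\min(|x|,px^2/2)$ gives
$$\kappa(p)\le\sup_{0\le t\le r}\sum_{j=1}^r\sum_{|k|\le p}|\phi_j(t+rk)|+O(1).\tag{18}$$
For the sinc kernel the right side is at most $\frac2\pi\log p+O(1)$, and Proposition 3.4 gives the upper bound in (a).

By (3), $\hat\phi_*(\omega-\pi)=\exp(i\chi(\omega)|\log\omega|^{2/3})$ for $0<\omega\le\pi$. So the shifts of $\phi_*$ are orthonormal, and Proposition 3.6 applies with $M=1$. In particular $\phi_*$ satisfies (2). Part (b) follows from (18) and Proposition 3.4.

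We now turn to the lower bounds. For the sinc kernel, the entries of $\mathbf c(\frac12)$ have moduli $1/(\pi|k-\frac12|)$, $k\in\mathbb Z$. Using $h_p(x)\ge|x|-1/(2p)$ for $|k|\le p$, we get $\sum_kh_p(c_k)\ge\frac2\pi\log p-C$ when $p\ge1$. This bound is trivial when $p<1$. Hence $K(\mathbf c(\frac12),\mu)\ge\frac2\pi\log\mu-C$, which completes (a).

For an arbitrary kernel $\phi$, define $g$ by
$$\hat g(\omega)=(1-\omega)\,\hat\phi(\omega-\pi)\,1_{[0,1]}(\omega).$$
Let $w$ be the Fejér kernel with $\hat w(\omega)=(1-|\omega|)_+$. It satisfies $w\ge0$, $\int w=1$ and $\sum_kw(x-k)=1$. Poisson summation gives
$$\sum_ke^{i\omega(t+k)}w(x-t-k)=\hat w(\omega)e^{i\omega x}\qquad(0\le\omega\le\pi).$$
Since $\phi$ is real, $(-1)^k\phi(t+k)=\frac1\pi\operatorname{Re}\big(e^{-i\pi t}\int_0^\pi\hat\phi(\omega-\pi)e^{i\omega(t+k)}d\omega\big)$. Combining the two formulas,
$$g_t(x)=\sum_k(-1)^k\phi(t+k)\,w(x-t-k).$$
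Jensen's inequality, followed by integration in $x$, yields
$$N_{g_t}(\ell)\le\sum_kh_{e^\ell}(\phi(t+k))\qquad(t,\ell\in\mathbb R).\tag{19}$$

Let $\phi$ be admissible. Then $|\hat g|=1-\omega$ on $[0,1]$, and Proposition 3.1(i) gives $N_g(\ell)\ge\ell/\pi-C$ for all real $\ell$. Put $L=\log\mu_n$. By (19),
$$K(\mathbf c(t),\mu_n)\ge\inf_\ell\big(N_{g_t}(\ell)+e^{L-\ell}\big).$$
As $g$ is a nonzero entire function, (4) shows that $e^\ell N_g'(\ell)$ increases continuously from $0$ to $\infty$. Choose $\ell_1$ with $4N_g'(\ell_1)=e^{L-\ell_1}$. Since $|g_t|\le2|g|$, we have $N_{g_t}'\le4N_g'$. So the expression under the infimum is nonincreasing for $\ell\le\ell_1$, and the infimum is at least $N_{g_t}(\ell_1)$. Averaging in $t$ and using (5) and (4),
$$\sup_tK(\mathbf c(t),\mu_n)\ge\frac4\pi\Big(N_g(\ell_1-1)+\frac{N_g'(\ell_1)}e\Big)\ge\frac4{\pi^2}\ell_1+\frac{e^{L-\ell_1}}{\pi e}-C.$$
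The last expression is at least $\frac4{\pi^2}L-C$, whatever the value of $\ell_1$. Proposition 3.4 now gives (c).

For (d) we note that
$$\sup_tK(\mathbf c(t),\mu)<M\quad\Longrightarrow\quad\kappa(\mu/M)\le M,\tag{20}$$
because any $p$ with $\sum_kh_p(c_k)+\mu/p<M$ exceeds $\mu/M$. Suppose that the inequality in (d) fails for all large $n$. Given a large $\ell$, choose $n$ with $\ell e^\ell\le\mu_n\le2\ell e^\ell$. Then $\log\log n=\ell+O(\log\ell)$, and Proposition 3.4 gives
$$\sup_tK(\mathbf c(t),\mu_n)<\frac4{\pi^2}\ell+2c\ell^{1/3}\le\ell.$$
By (20), $\kappa(e^\ell)\le\frac4{\pi^2}\ell+2c\ell^{1/3}$ for all large $\ell$. In view of (19) and the monotonicity of $\kappa$, the hypothesis of Proposition 3.1(ii) holds with $D=2cL^{1/3}$ once $L$ is large. Hence $L\le8Cc^3L$. This is false if $c$ is a sufficiently small absolute constant. ∎

**Proof of Theorem 2.2.** Let $\Omega=\pi/r$. For almost every $\omega$, the set $\omega+2\Omega\mathbb Z$ meets $(-\pi,\pi)$ in $r$ points $\omega_1,\dots,\omega_r$. By Plancherel's theorem and periodization, the $\psi_k$ are orthonormal exactly when the matrix
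$$r^{-1/2}\big(\hat\phi_j(\omega_l)\big)_{j,l=1}^r\tag{21}$$
is unitary almost everywhere.

For the construction, choose a smooth real $\vartheta$ with $\vartheta(x)=0$ for $x\le-\Omega/4$ and $\vartheta(x)+\vartheta(-x)=\pi/2$. Define $b_1,\dots,b_r$ on $[0,\pi]$ as follows. For $1\le j<r$ and $|x|\le\Omega/3$ let
$$b_j(j\Omega+x)=\cos\vartheta(x),\qquad b_{j+1}(j\Omega+x)=\sin\vartheta(x).$$
Elsewhere let $b_j$ be the indicator of $[(j-1)\Omega,j\Omega]$. Put $\hat\phi_j(\pm\omega)=\sqrt r\,(\pm i)^{j-1}b_j(\omega)$ for $0\le\omega\le\pi$. These kernels are real.

The columns of (21) are unit vectors. Two columns have disjoint supports unless they belong to a pair of points $j\Omega+x$ and $-j\Omega+x$, with $1\le j<r$ and $|x|\le\Omega/3$. Their entries in rows $j$ and $j+1$ are then
$$\begin{pmatrix}i^{j-1}\cos\vartheta(x)&(-i)^{j-1}\sin\vartheta(x)\\ i^j\sin\vartheta(x)&(-i)^j\cos\vartheta(x)\end{pmatrix},$$
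and these two columns are orthogonal as well. So (21) is unitary.

Within $\Omega/2$ of $\pm\pi$, only $\hat\phi_r$ is nonzero. We may therefore change its phase smoothly there, keeping $\phi_r$ real, so that $\hat\phi_r(\omega-\pi)=\sqrt r\exp(i|\log\omega|^{2/3})$ for small $\omega>0$. This multiplies columns of (21) by unimodular numbers. The kernels $\phi_1,\dots,\phi_{r-1}$ are Schwartz functions, and Proposition 3.6 applies to $\phi_r$ with $M=\sqrt r$. The tuple is thus admissible, and (18) and Proposition 3.4 give
$$\mathbb E\,\mathcal S_n\le\frac4{\pi^2\sqrt r}\log\log n+O\big((\log\log n)^{1/3}\big).$$

Now take any admissible tuple. The columns of (21) are unit vectors, so $|\hat\phi_j|\le\sqrt r$ and $\sum_j|\hat\phi_j|\ge\sqrt r$ almost everywhere on $[-\pi,\pi]$. Also, for every $t$,
$$r\kappa(e^\ell)\ge\sum_{j=1}^r\sum_{k\in\mathbb Z}h_{e^\ell}(\phi_j(t+k)).$$
Apply (19), (5) and Proposition 3.1(i) to each $\phi_j$ and add the results. This gives
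$$\kappa(e^\ell)\ge\frac4{\pi^2\sqrt r}\,\ell-O(1).$$
It suffices to consider those $n$ with $\mathbb E\,\mathcal S_n\le\log\log n$. By Proposition 3.4, we can use (20) with $\mu=\mu_n$ and $M=\mathbb E\,\mathcal S_n+O(1)$. We obtain
$$\mathbb E\,\mathcal S_n\ge\kappa(\mu_n/M)-O(1)\ge\frac4{\pi^2\sqrt r}\log\log n-O(\log\log\log n).\qquad∎$$

One question is left by the asymmetry of $\phi_*$. Pulses used in practice are usually even, and an even admissible kernel has $\hat\phi=\pm1$ on the band, so its phase cannot turn gradually. We do not know whether the constant $2/\pi$ of the sinc kernel is the smallest one among even admissible kernels.
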